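# A Hörmander Theorem for Constant Step Size Stochastic Gradient Descent on a Finite Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) with constant step-size on a finite data set. Its transition kernel is purely atomic, and the question of whether its invariant laws have densities contains the problem of Bernoulli convolutions. We show that nonlinearity removes the exceptional parameters that appear in that problem. Suppose that the iterates are confined, that the objective is a Morse function, and that at its critical points the Lie brackets of the sample gradients span all third order Taylor expansions. Then, in every dimension and for *every* small step-size, all invariant laws have densities, and the chain converges in total variation from any initial density. No genericity or arithmetic assumption is made. We verify the bracket condition for regularized logistic regression on every data set that has a nondegenerate Gaussian limit and does not split into orthogonal groups, and we characterize it for analytic losses in dimension one.

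## 1 Introduction

Let $f=N^{-1}\sum_{i=1}^N f_i$ be an empirical risk on $\mathbb R^d$. SGD with step-size $\gamma>0$ is the recursion
$$\theta_{k}=\varphi_{I_k}(\theta_{k-1}),\qquad \varphi_i(\theta)=\theta-\gamma f_i'(\theta),\tag{1}$$
where the indices $I_k$ are independent and uniform on $\{1,\dots,N\}$. Dieuleveut, Durmus and Bach [6] analyzed such recursions as Markov chains, by analogy with discretized diffusions. For strongly convex $f$, they proved convergence in Wasserstein distance to an invariant law $\pi_\gamma$ and expanded its integrals against smooth functions.

For diffusions one can go beyond smooth test functions. By Hörmander's theorem [8], a condition on Lie brackets guarantees densities, and convergence then holds for all events. Here the analogy appears to fail, since (1) makes only $N$ different moves and no step smooths anything.

The difficulty is already visible for the two losses $(\theta\pm1)^2/2$. Then $\pi_\gamma$ is the law of $\gamma\sum_{k\ge0}\pm(1-\gamma)^k$, a Bernoulli convolution. It has a density for almost every $\gamma<1/2$ [17] and is singular for some such $\gamma$ [7, 12]. To our knowledge, it is not known whether it has a density for all small $\gamma$.

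One might expect non-quadratic losses to be harder still. The goal of this paper is to show that they are more tractable. Our contributions are the following.

- We state in Section 2 a bracket condition under which, for every small step-size, all invariant laws have densities and the chain converges in total variation. Convexity is not needed, the noise may be degenerate, and $d=1$ is allowed.
- We verify the condition for regularized logistic regression, with no exceptional set of data, and characterize it for analytic losses of one variable.
- We develop in Section 3 the underlying mechanism. The high order Taylor coefficients of the map $\theta_0\mapsto\theta_k$ become nearly uniformly distributed at scales much finer than the contraction of that map.

**Notations.** We write $R_\gamma$ for the kernel of (1), $\|\cdot\|_1$ for the $L^1$ norm and the total variation norm, and $\mathcal N_r$ for the centered Gaussian density with covariance $r^2I$. Closed balls are denoted by $\mathbb B(x,r)$, and $S^{[\delta]}$ is the $\delta$-neighborhood of a set $S$. The $m$-*jet* of a map at a point is its Taylor polynomial of degree $m$. We let $\mathcal J_m$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $m$, $D_m$ its dimension, and $j_yF\in\mathcal J_m$ the jet at $0$ of $u\mapsto F(y+u)$. The bracket of two vector fields is $[Y,Z]=DZ\,Y-DY\,Z$.

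## 2 Main results

### 2.1 Setting

Set $X_i=f_i'$, and let $\mathfrak g$ be the linear span of the $X_i$ and of their iterated brackets.

**A1.** The $f_i$ are $C^\infty$, and there is a closed ball $\mathsf K$ centered at $0$ such that $\langle X_i(\theta),\theta\rangle>0$ on $\partial\mathsf K$ for all $i$.

**A2.** At every critical point $\theta^*\in\mathsf K$ of $f$, the Hessian $f''(\theta^*)$ is invertible.

**A3.** At every critical point $\theta^*\in \mathsf K$ of $f$, every $3$-jet of a vector field is the jet of an element of $\mathfrak g$.

Under A1, the ball $\mathsf K$ is invariant for small $\gamma$ and therefore carries invariant laws. Hörmander's condition asks that brackets span all *values*. A3 asks the same for values and three derivatives, and it can be certified by one determinant at each critical point. It fails for least squares, where $\mathfrak g$ consists of affine fields.

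At a local minimizer $\theta^*$, let $S(\theta^*)$ be the solution of
$$f''(\theta^*)S+Sf''(\theta^*)=\mathcal C(\theta^*),\qquad \mathcal C(\theta^*)=N^{-1}\sum_iX_i(\theta^*)^{\otimes2}.\tag{2}$$
In the strongly convex case, this is the covariance of the Gaussian limit of $\pi_\gamma$ after rescaling by $\sqrt\gamma$ [14, 6].

**Example (double well).** Take $f_\pm(\theta)=(1-\theta^2)^2/4\pm\lambda\theta$ with $\lambda>0$, as in [15]. Then $\mathfrak g$ contains the constants and all derivatives of $\theta^3-\theta$, so A1–A3 hold.

### 2.2 Summary and discussion of main results

**Theorem 1.** *Assume A1–A3. There exist $\gamma_0,c,C>0$ such that the following hold for every $\gamma\in(0,\gamma_0]$.*

*(a) Every invariant law $\pi$ on $\mathsf K$ has a density, and $\|\pi-\pi*\mathcal N_r\|_1\le\gamma^{-C}r^c$ for all $r\in(0,1]$.*

*(b) For every law $\nu$ on $\mathsf K$ with a density, $\nu R_\gamma^n$ converges in total variation to an invariant law. If $f$ is strongly convex and the density is $C^1$ on $\mathbb R^d$, then*
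$$\|\nu R^n_\gamma-\pi_\gamma\|_1\le\gamma^{-C}\|\nu\|_{C^1}\,e^{-c\gamma n}.$$

*(c) If $S(\theta^*)$ is invertible at every local minimizer, then every invariant law on $\mathsf K$ is within $C\sqrt\gamma\log(1/\gamma)$, in total variation, of a mixture of the laws $N(\theta^*,\gamma S(\theta^*))$.*

Part (b) is false for a deterministic starting point, since the law of $\theta_n$ is then finitely supported. Some bound on $\gamma$ is also needed. For $\gamma=3/4$, small perturbations of the losses $(\theta\pm1)^2/2$ give a law supported on a Cantor set of measure zero.

The next two results identify A3 in concrete cases.

**Corollary 2 (dimension one).** *Let $d=1$, let the $f_i$ be real analytic on $\mathbb R$, and assume A1–A2. Then A3 holds, and Theorem 1 applies, whenever $\dim\mathfrak g\ge4$ and the $X_i$ have no common zero in $\mathsf K$. Both conditions are necessary for A3.*

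**Corollary 3 (logistic regression).** *Let $d\ge1$ and $f_i(\theta)=\log(1+e^{-\langle x_i,\theta\rangle})+\lambda|\theta|^2/2$, where $\lambda>0$ and the labels are absorbed in the $x_i$. Assume that $S(\theta^*)$ is invertible and that the $x_i$ cannot be partitioned into two nonempty, mutually orthogonal groups. Then all conclusions of Theorem 1 hold for any large enough ball $\mathsf K$.*

Binary features, repeated observations, symmetries and multiple Hessian eigenvalues are all allowed. A statement about almost every data set would say nothing about these cases.

### 2.3 Related work

Gaussian approximations of the invariant law go back to Pflug [14]; see [19] for recent Wasserstein bounds. The ergodicity results of [20] for non-convex SGD rely on a noise assumption that finite sums do not satisfy. For finite sums, Shirokoff and Zaleski [15] treat separable objectives in a Kolmogorov-type metric, and Camuto et al. [5] bound the generalization error by the fractal dimension of the invariant law. Under Theorem 1 that dimension is $d$.

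Criteria for absolute continuity of contracting systems are mostly of two kinds. Some hold outside an unspecified exceptional set of parameters [17, 16, 1]. Others concern conformal maps and require an arithmetic, separation or spectral gap hypothesis [2, 10, 18, 9]. Brown, Lee, Obata and Ruan [4] obtain robust absolute continuity on surfaces, using an expanding direction that SGD near a minimizer does not have. We know of no published criterion that covers every small step-size in the setting of Theorem 1.

Several ideas below are borrowed. The commutators in Lemma 4 follow Hörmander [8] and the Solovay–Kitaev construction, and its duality argument follows Nash [11]. The scheme "almost full dimension, then a fixed gain" is that of Bourgain and Gamburd [3]. Comparing Gaussian smoothings at neighboring scales is Kittle's notion of *detail* [9].

## 3 Detailed analysis

We assume A1–A3 throughout. The step-size is below a threshold that may depend on all parameters fixed earlier. Constants $C,c>0$ may depend on those parameters, but never on $\gamma$, the time, the scale or the starting point.

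Let $\mathsf K'$ be a slightly larger concentric ball that satisfies A1 and contains no further critical point. We cut off the $f_i$ outside a neighborhood of $\mathsf K'$, so that the $\varphi_i$ are diffeomorphisms of $\mathbb R^d$.

An *epoch* consists of $\lceil1/\gamma\rceil$ steps. We write $Q$ for its kernel, $\Psi_j$ for the random map of epoch $j$, and
$$F_t=\Psi_t\circ\dots\circ\Psi_1,\qquad y_j=F_j(y).$$
Compositions of $O(1/\gamma)$ steps, and their inverses, have derivatives of each order bounded uniformly in $\gamma$. Fix $\Lambda\ge1$ such that $\Psi_j^{\pm1}$ is $e^\Lambda$-Lipschitz and one step multiplies the $W^{1,1}$ norm of a density by at most $e^{\Lambda\gamma}$.

An event holds *with overwhelming probability* if it fails with probability at most $Ce^{-c/\gamma}$. We use the standard law of large numbers that follows from the Azuma and Grönwall inequalities. For a fixed tolerance and number of epochs, the trajectory from $y$ and its Jacobian follow those of the gradient flow with overwhelming probability, uniformly in $y$.

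### 3.1 Scales polynomial in the step-size

The bracket condition is used only in the following lemma. The important point is that $K_m$ does not depend on the resolution exponent $B$.

**Lemma 4.** *For every $m\ge0$ there is $K_m$ with the following property. For every $B>0$ there is an integer $\tau$ such that, for small $\gamma$, all $y\in\mathsf K'$ and all Borel $S\subset\mathcal J_m$,*
$$\mathbb P(j_yF_\tau\in S)\le\gamma^{-K_m}\operatorname{vol}\big(S^{[\gamma^B]}\big).$$

The proof is given in Section 5.1. A first consequence is that densities grow slowly.

**Lemma 5.** *Let $\varepsilon>0$. For small $\gamma$, every density $\nu$ on $\mathsf K$ and every $n$, we have $\|\nu R_\gamma^n\|_\infty\le\gamma^{-C}e^{\varepsilon\gamma n}\|\nu\|_\infty$.*

*Proof.* Let $T=\lceil A\log(1/\gamma)\rceil$. The density of $1_{\mathsf K}Q^T$ at $z$ is $\mathbb E[1_{\mathsf K}(F_T^{-1}z)\det DF_T^{-1}(z)]$. If $B$ is large in terms of $A$, moving $z$ by $\gamma^B$ keeps the preimage in $\mathsf K'$ and changes the determinant by a factor of at most $2$. So this density is at most
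$$\frac{2}{\operatorname{vol}\mathbb B(z,\gamma^B)}\int_{\mathsf K'}Q^T(y,\mathbb B(z,\gamma^B))\,dy\le C\gamma^{-K_0},$$
by Lemma 4 applied to the last $\tau$ epochs. This is at most $e^{\varepsilon T}$ for $A=(K_0+1)/\varepsilon$. We iterate this bound. The fewer than $T$ epochs left over cost a factor $\gamma^{-C}$. ∎

### 3.2 Contraction

**Lemma 6.** *There exist $\mu,\rho\in(0,1]$ and $A_0$ such that, for small $\gamma$:*

*(a) with overwhelming probability, for each local minimizer $\theta^*$, the map $\Psi_1$ sends $\mathbb B(\theta^*,\rho)$ into itself and $\|D\Psi_1\|\le e^{-\mu}$ on $\mathbb B(\theta^*,2\rho)$;*

*(b) for every $y\in\mathsf K'$, with probability at least $1-\gamma/2$, the point $y_j$ lies in one of these balls of radius $\rho$ for $j=\lceil A_0\log(1/\gamma)\rceil$.*

The proof is given in Section 5.2.

Call epoch $j$ *contracting* if $\|D\Psi_j\|\le e^{-\mu}$ on $\mathbb B(y_{j-1},\rho)$. Group the epochs into *blocks* of length $T=\lceil A\log(1/\gamma)\rceil$, with $A\ge A_0$. A block is *bad* if one of its epochs is not contracting. For $t=nT$ and $\eta\in(0,1)$, let $\mathcal G_t^\eta(y)$ be the event that at most $\eta n$ of the first $n$ blocks are bad.

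By Lemma 6, block $k\ge2$ is bad with probability at most $\gamma$, conditionally on the first $k-2$ blocks. Treating even and odd indices separately gives
$$1-\mathbb P(\mathcal G_t^\eta(y))\le2^n\gamma^{(\eta n-1)/2}\le\gamma^{-1}e^{-ct}.\tag{3}$$

On $\mathcal G_t^\eta(y)$, the orbit of any point of $\mathbb B(y,\rho e^{-2\Lambda\eta t})$ stays within $\rho$ of the orbit of $y$. The product of its Jacobians over epochs $i+1,\dots,j$ has norm at most $e^{-\mu(j-i)+2\Lambda\eta t}$. Moreover, $D^pF_j-D\Psi_j\,D^pF_{j-1}$ is a sum of products of at least two lower order derivatives of $F_{j-1}$, with bounded coefficients. Induction on $p$ therefore gives
$$\|D^pF_j\|\le C_p\,e^{-\mu j+C_p\eta t}\quad\text{on }\mathbb B(y,\rho e^{-2\Lambda\eta t}),\qquad j\le t,\ p\geq 1,\tag{4}$$
with $C_p$ independent of $\eta$ and $A$.

### 3.3 Arbitrarily small scales

The key estimate says that high order jets are almost uniformly distributed at scale $e^{-st}$, even when $s$ is much larger than $\Lambda$.

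**Proposition 7.** *Let $\varepsilon>0$. Choose successively $s$ large, $m$ large, $\eta$ small and $A$ large enough. Then for small $\gamma$, every positive multiple $t$ of $T$, every $y\in\mathsf K'$ and every Borel $S\subset\mathcal J_m$,*
$$\mathbb P\big(\mathcal G^\eta_t(y),\ j_yF_t\in S\big)\le C\,\delta^{-\varepsilon D_m}\operatorname{vol}\big(S^{[\delta]}\big),\qquad\delta=e^{-st}.$$

This upper bound can be turned into cancellation. Call $g:\mathbb R^d\to[-1,1]$ an *$r$-oscillation* if it is $r^{-1}$-Lipschitz and $\|g*\mathcal N_\sigma\|_\infty\le r/\sigma$ for all $\sigma>0$.

**Proposition 8.** *There is $c_1>0$ such that, for small $\gamma$ and every $r\in(0,1]$, some integer $t\le(8\Lambda)^{-1}\log(1/r)+C\log(1/\gamma)$ satisfies*
$$\int_{\mathsf K}|Q^tg(y)|\,dy\le\gamma^{-C}r^{c_1}\qquad\text{for all $r$-oscillations }g.$$

The proofs are given in Sections 5.3 and 5.4. The gain $c_1$ is fixed, whereas the loss in Lemma 5 is arbitrarily small. This yields the main smoothing estimate. Set $\mathcal M_r=\mathcal N_r-\mathcal N_{r/2}$.

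**Theorem 9.** *For small $\gamma$ and all $r\in(0,1]$:*

*(a) $\|(\nu R^n_\gamma)*\mathcal M_r\|_1\le\gamma^{-C}r^c$ for every law $\nu$ on $\mathsf K$ and every $n\ge C\gamma^{-1}\log(1/(\gamma r))$;*

*(b) $\|\nu R_\gamma^n-(\nu R_\gamma^n)*\mathcal N_r\|_1\le\gamma^{-C}(r^c+\|\nu\|_{C^1}e^{-c\gamma n})$ for every $C^1$ probability density $\nu$ supported in $\mathsf K$ and every $n$.*

*Proof.* (a) If $|h|\le1$, then $\mathcal M_r*h$ is a fixed multiple of an $r$-oscillation $g$. Let $t$ be given by Proposition 8. Take blocks with $A=A_0$, and let $t'$ be the least positive multiple of $T$ with $e^{-\mu t'}\le r^2$. By duality and the Markov property, it suffices to bound $Q^{t'+t}g(y)$ for $y\in\mathsf K$.

Let $\nu'$ be the uniform law on $\mathsf K\cap\mathbb B(y,\rho e^{-2\Lambda\eta t'})$. On $\mathcal G_{t'}^\eta(y)$, the map $F_{t'}$ sends its support within $r^2$ of $F_{t'}(y)$. The function $Q^tg$ has Lipschitz constant at most $e^{\Lambda t}/r\le\gamma^{-C}r^{-3/2}$. With (3), this gives
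$$|Q^{t'+t}g(y)-\nu'Q^{t'+t}g|\le\gamma^{-C}r^c.$$
For $\eta$ and $\varepsilon$ small in terms of $c_1$, Lemma 5 gives $\|\nu'Q^{t'}\|_\infty\le\gamma^{-C}r^{-c_1/2}$. Proposition 8 then gives $|\nu'Q^{t'+t}g|\le\gamma^{-C}r^{c_1/2}$.

(b) We may assume $\gamma n\ge C\log(1/\gamma)$ with $C$ large. We telescope over the scales $r'=2^{-j}r$. Part (a) covers $r'\ge e^{-c_2\gamma n}$, for some $c_2>0$.

For $e^{-2\Lambda\gamma n}\le r'\le e^{-c_2\gamma n}$, the $t$ epochs required by Proposition 8 fit in $n$ steps. Lemma 5 with $\varepsilon=c_1c_2/2$ bounds the density before these epochs by $\gamma^{-C}\|\nu\|_\infty (r')^{-c_1/2}$. So the scale $r'$ contributes at most $\gamma^{-C}\|\nu\|_\infty (r')^{c_1/2}$.

We stop at the first $r'<e^{-2\Lambda\gamma n}$. The remainder is at most $Cr'\|\nu R^n_\gamma\|_{W^{1,1}}\le C\|\nu\|_{C^1}e^{-\Lambda\gamma n}$. ∎

For an invariant law $\pi$, part (a) shows that $(\pi*\mathcal N_{2^{-j}r})_j$ is Cauchy in $L^1$, with total increment at most $\gamma^{-C}r^c$. Its weak limit is $\pi$. This proves Theorem 1(a). Parts (b) and (c) are proved in Section 5.5.

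### 3.4 Discussion

Contraction transfers randomness from large scales to small ones. On its own, it gives a dimension close to $d$, with a small loss at every scale. It cannot give a density.

Nonlinearity supplies faster clocks. A perturbation of degree $p$, applied after $t$ epochs, changes $F_t$ only by about $e^{-p\mu t}$. The same transfer therefore reaches much finer scales for Taylor coefficients of high degree, and these outnumber the others. Interpolation then shows that the values and Jacobians of $F_t$ at many points behave almost like independent uniform variables. Affine maps have no coefficients of high degree, which is why the argument says nothing about Bernoulli convolutions.

## 4 Conclusion

Under a bracket condition, SGD on a finite data set has invariant densities and converges in total variation for every small step-size. Three questions remain. Our $\gamma_0$ is not explicit, and its dependence on the dimension is unknown. The regularity exponent $c$ is small, and we do not know whether the densities become smoother as $\gamma\to0$. Finally, the method does not cover finite-dimensional algebras $\mathfrak g$, and in particular least squares.

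## 5 Postponed proofs

### 5.1 Proof of Lemma 4

The *length* of an iterated bracket is the number of fields $X_i$ that it involves, counted with multiplicity.

**Lemma 10.** *For every $m$ there is $J$ such that, for all $n\ge1$, the brackets with length in $[n,n+J]$ span the $m$-jets at every critical point.*

*Proof.* Use coordinates $z$ centered at $\theta^*$ in which $f''(\theta^*)=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The *leading term* of a field is its homogeneous part of lowest degree. By A3, every homogeneous field of degree at most $3$ is the leading term of an element of $\mathfrak g$. With $E=\sum_az_a\partial_a$, we have
$$[z_aE,z^\beta\partial_j]=(|\beta|-1)z_az^\beta\partial_j\quad(a\ne j),\qquad[z_j^2\partial_j,z_j^p\partial_j]=(p-2)z_j^{p+1}\partial_j.$$
By induction, the same then holds in every degree. So for some $J_0$, the brackets of length at most $J_0$ span the $(m+1)$-jets.

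Since $f'(\theta^*)=0$, the operator $Y\mapsto[f',Y]$ acts on $(m+1)$-jets. It multiplies a leading term $z^\alpha\partial_j$ by $\alpha\cdot\lambda-\lambda_j$. If this number is nonzero, $n$ applications give a combination of brackets with lengths in $[n,n+J_0]$ and leading term $z^\alpha\partial_j$.

If it is zero and $|\alpha|\le m$, we obtain $z_1z^\alpha\partial_j$ in this way, because $\lambda_1\neq0$. We then take the bracket with a field whose jet is $\partial_1$. Hence $J=2J_0$ works. ∎

Write $D=D_m$. For a field $Y$ and $z\in\mathcal J_m$, let $\hat Y(z)$ be the jet of $Y\circ z$ at $0$. The map $Y\mapsto\hat Y$ preserves brackets, and the jet of the iterate evolves by the diffeomorphisms $\Phi_i=\mathrm{id}-\gamma\hat X_i$ of $\mathcal J_m$. The jets $z$ that occur have an invertible linear part when $m\ge1$. So fields that span the $m$-jets at $z(0)$ lift to fields that span $\mathbb R^D$ at $z$.

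Set $\sigma_0=\gamma^{10(J+1)}$ and $\sigma_1=\sigma_0\gamma^{B(D+1)}$. Only finitely many brackets, depending on $B$, are used below. Choose $\varrho>0$ so that their spanning properties from Lemma 10 persist within distance $\varrho$ of the critical points.

From any $y\in\mathsf K'$, the gradient flow comes within $\varrho/8$ of a critical point in a bounded time. Hence there is $\tau$ such that, with overwhelming probability, the chain comes within $\varrho/4$ of one during the first $\tau-1$ epochs. All jets below lie in a compact set depending on $\tau$, and all functions are supported where $z(0)$ is within $3\varrho/4$ of a critical point.

**Step 1: commutators.** Let $\sigma\in[\sigma_1,\sigma_0]$ and write $r=\gamma^{1/10}\sigma=\gamma^x$. Let $Y$ be a bracket of length $q\in[\lceil x\rceil,\lceil x\rceil+J]$, and set $k=\lfloor\gamma^{x/q-1}\rfloor$. Then
$$1\le k\le\gamma^{-1/10},\qquad 2^{-q}r\le(k\gamma)^q\le r.$$

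Suppose that $U=\mathrm{id}+aY_1+O(a\epsilon)$ and $V=\mathrm{id}+bY_2+O(b\epsilon)$ in every $C^p$ norm, with $|a|,|b|\le\epsilon$. Taylor's formula gives $U^{-1}V^{-1}UV=\mathrm{id}-ab[Y_1,Y_2]+O(ab\epsilon)$. Also $\Phi_i^k=\mathrm{id}-k\gamma\hat X_i+O((k\gamma)^2)$. So the group commutator $W$ of the maps $\Phi_i^k$ that has the same pattern as $Y$ satisfies
$$W=\mathrm{id}\pm(k\gamma)^q\hat Y+O(r\gamma^{9/10})\quad\text{in }C^1.$$
It is a word of length at most $L=\lceil C\gamma^{-1/10}\rceil$ in the $\Phi_i^{\pm1}$, and its exponents sum to zero.

**Step 2: a subelliptic inequality.** Let $g_\sigma$ be the convolution of $g$ with a smooth probability kernel rescaled to $\mathbb B(0,\sigma)$. Since $W-\mathrm{id}$ is $Cr$-Lipschitz, comparing kernels gives $\|(g\circ W)_\sigma-g_\sigma\circ W\|_2\le Cr\|g\|_2$. Expanding $g_\sigma\circ W$ to first order leaves an error of at most $C(r/\sigma)^2\|g\|_2$. The fields $\hat Y$ span $\mathbb R^D$, so
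$$\sigma\|\nabla g_\sigma\|_2\le C\gamma^{-1/10}\max_W\|g\circ W-g\|_2+C\gamma^{1/10}\|g\|_2.$$
The left side controls the part of $g$ with frequencies between $1/(4\sigma)$ and $1/(2\sigma)$. We sum over dyadic $\sigma$ and bound the remaining frequencies trivially:
$$\|g\|_2\le C\log\tfrac1\gamma\Big(\gamma^{-1/10}\max_W\|g\circ W-g\|_2+\gamma^{1/10}\|g\|_2\Big)+C\sigma_0^{-D/2}\|g\|_1+C\sigma_1\|\nabla g\|_2.\tag{5}$$

**Step 3: dissipation.** Let $P_\pm g=N^{-1}\sum_ig\circ\Phi_i^{\pm1}$. Fix a sign, and set $g_n=P_\pm^ng_0$ and $\epsilon_n=\max_i\|g_n\circ\Phi_i^{\pm1}-g_{n+1}\|_2$. The variance identity gives
$$\epsilon_n^2/N\le(1+C\gamma)\|g_n\|_2^2-\|g_{n+1}\|_2^2.$$
Over $n_1=\lfloor c_0/\gamma\rfloor$ steps starting at $n_0$, we thus have $\sum\epsilon_n^2\le C\|g_{n_0}\|_2^2$. On some window of $2L+1$ consecutive indices, this sum is at most $CL\gamma\|g_{n_0}\|_2^2$.

Let $n$ be the center of that window. Each letter of $W$ moves the index of $g_n$ by one, up to an error $C\max\epsilon_k$ over the window, and the whole word returns it to $n$. Hence
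$$\|g_n\circ W-g_n\|_2\le CL^{3/2}\gamma^{1/2}\|g_{n_0}\|_2\le C\gamma^{7/20}\|g_{n_0}\|_2.$$
The $L^1$, $L^2$ and gradient norms grow by a bounded factor over $O(1/\gamma)$ steps. So (5) yields
$$\|g_{n_0+n_1}\|_2\le\gamma^{1/20}\|g_{n_0}\|_2+C\sigma_0^{-D/2}\|g_0\|_1+C\sigma_1\|\nabla g_0\|_2.$$
Let $g_0$ be a smooth bump of width $C\gamma^B$ and height $\gamma^{-BD}$. After $M=\lceil10BD\rceil$ iterations, with $n_2=Mn_1$, we obtain
$$\|P_\pm^{n_2}g_0\|_2\le C\sigma_0^{-D/2}.\tag{6}$$
Here $c_0$ is chosen so that $2n_2$ steps last less than an epoch and move $z(0)$ by at most $\varrho/8$.

**Step 4: duality.** Let $\Phi$ be the random composition of $2n_2$ steps, and let $z(0)$ be within $\varrho/4$ of a critical point. If $|\Phi(z)-z'|\le\gamma^B$, then $\Phi$ maps $\mathbb B(z,\gamma^B)$ into $\mathbb B(z',C\gamma^B)$. Take bumps $g_0$ at $z$ and $g_0'$ at $z'$. On nonnegative functions, the adjoint of $P_+^{n_2}$ is at most $CP_-^{n_2}$. So (6) gives
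$$\mathbb P(|\Phi(z)-z'|\le\gamma^B)\le C\gamma^{BD}\langle P_-^{n_2}g_0,P_+^{n_2}g_0'\rangle\le C\gamma^{BD}\sigma_0^{-D}.$$

Apply this bound at the first visit to the $\varrho/4$-neighborhood of the critical set. The steps that remain until the end of epoch $\tau$ form an independent bi-Lipschitz map, so the same bound holds for $j_yF_\tau$. The probability of no visit is absorbed in the constant. Covering $S$ by balls of radius $\gamma^B$ proves the lemma with $K_m=10(J+1)D+1$. ∎

### 5.2 Proof of Lemma 6

At a critical point $\theta^*$, with overwhelming probability, $\Psi_1(\theta^*)$ is close to $\theta^*$ and $D\Psi_1(\theta^*)$ is close to $e^{-f''(\theta^*)}$. Since $D^2\Psi_1$ is bounded, (a) follows for small $\mu$ and $\rho$. We may also assume that no epoch maps a point of one critical ball of radius $\rho$ into another.

Let $\theta^*$ be a critical point that is not a local minimizer. Write $v=v^u+v^s$ along the negative and positive eigenspaces of $f''(\theta^*)$. With overwhelming probability, an epoch preserves the cone $|v^u|\ge|v^s|$ for differences of points of $\mathbb B(\theta^*,2\rho)$, and multiplies $|v^u|$ by at least $e^\mu$ in that cone.

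Given $t$ such epochs, consider the points whose orbit stays in $\mathbb B(\theta^*,2\rho)$. This set meets each translate of the negative eigenspace in a set of diameter at most $4\rho e^{-\mu t}$, so its volume is at most $Ce^{-\mu t}$. It contains the $\rho e^{-\Lambda t}$-neighborhood of the points whose orbit stays in $\mathbb B(\theta^*,\rho)$.

Take $t=\lceil\mu^{-1}(K_0+2)\log(1/\gamma)\rceil$ and apply Lemma 4 with $m=0$ to the preceding $\tau$ epochs. The chain stays in $\mathbb B(\theta^*,\rho)$ during a given stretch of $\tau+t$ epochs with probability at most $C\gamma^2$.

It remains to bound the time spent outside the critical balls. There, the time-one gradient flow decreases $f$ by at least some $2\kappa>0$. Let $\chi:\mathbb R\to\mathbb R$ be continuous, constant on intervals of total length $\kappa/2$ around the critical values, and of slope one elsewhere.

With overwhelming probability, an epoch does not increase $\chi(f(y_j))$. Indeed, if $y_j$ is close enough to a critical point, then $f(y_j)$ and $f(y_{j+1})$ lie in the same flat interval. Otherwise the flow decreases $f$ by a fixed amount, and the law of large numbers applies. In the same way, $\chi(f(y_j))$ drops by at least $\kappa/2$ when $y_j$ is outside the critical balls. So this happens a bounded number of times.

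The chain therefore reaches the ball of a local minimizer within $C(\tau+t)\le A_0\log(1/\gamma)$ epochs, and stays there by (a). The total failure probability is at most $C\gamma^2\log(1/\gamma)$. ∎

### 5.3 Proof of Proposition 7

Let $G$ be the group of $m$-jets that fix $0$ and have positive Jacobian, under truncated composition. Its dimension is $D=D_m-d$. Left multiplication is triangular with respect to the degree, so $(\det Dg(0))^{-D/d}dg$ is a left Haar measure. We denote it by $|\cdot|_G$. There is a continuous homomorphism $\Delta:G\to(0,\infty)$ such that $|Ea|_G=\Delta(a)|E|_G$.

Let $a_j\in G$ be the jet of $u\mapsto\Psi_j(y_{j-1}+u)-y_j$. These jets lie in a fixed compact set. Put $h_j=a_t\cdots a_{j+1}$, so that $h_t=\mathrm{id}$ and $j_yF_t=y_t+h_0$. Write $t=nT$ and $\mathcal G=\mathcal G_t^\eta(y)$.

**Step 1: types.** Fix $p_0\geq2$ with $e^{\Lambda-p_0\mu}\le1/3$. The *low part* of an element of $G$ is its image in the group of $p_0$-jets. Give that group a left-invariant Riemannian metric, and choose a maximal $1$-separated subset.

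The *type* of a realization is the sequence of points of this subset nearest to the low parts of $h_t,\dots,h_0$. Since $h_{j-1}=h_ja_j$, consecutive points are at bounded distance. So there are at most $e^{C_*t}$ types, with $C_*$ independent of $s,m,\eta,A$. For each type, fix one realization $(\tilde a_j,\tilde h_j)$ of that type.

Let $l=\lceil2s/\mu\rceil$, with $p_0\le l\le m$. Let $U\in G$ be independent of the chain, where $U-\mathrm{id}$ has independent coefficients, uniform on $[-\delta,\delta]$ in degrees at most $l$ and on $[-1,1]$ in higher degrees. For small $\eta$, (4) bounds the coefficients of $h_0$ by $Ce^{-\mu t/2}$ on $\mathcal G$. Hence
$$|Uh_0-h_0|\le C\delta\quad\text{on }\mathcal G.\tag{7}$$
We will bound the density of $Uh_0$. For a fixed type, define
$$\xi_j=\tilde h_j^{-1}Uh_j,\qquad\text{so that}\qquad\xi_t=U,\quad\xi_{j-1}=\tilde a_j^{-1}\xi_ja_j.\tag{8}$$

**Step 2: confinement.** Suppose that the realization has this type and belongs to $\mathcal G$. The low part of $\tilde h_j^{-1}h_j$ is within distance $2$ of the identity. Conjugation by $a_j$ is Lipschitz on low parts, with a constant independent of $m$. So for large $s$, the low part of $h_j^{-1}Uh_j$ is within distance $1$ of the identity. The low parts of all $\xi_j$ therefore lie in a fixed compact set.

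Let $\xi^{(p)}$ be the homogeneous part of degree $p$, normed by its supremum on the unit ball. For $p>p_0$, (8) gives
$$|\xi^{(p)}_{j-1}|\le\vartheta_j|\xi_j^{(p)}|+C\Big(1+\sum_{p_0<p'<p}|\xi_j^{(p')}|\Big)^p,$$
where $\vartheta_j\le1/3$ for a contracting epoch and $\vartheta_j\le C$ always.

Set $V_{p_0}=1$ and $V_p(\xi)=|\xi^{(p)}|+L_pV_{p-1}(\xi)^p$. Note that $(v/3+C)^p\le v^p/6+C'$ for $p\geq2$ and $v\geq0$. For large constants $L_p$, induction on $p$ then shows that $V_p(\xi_{j-1})\le V_p(\xi_j)/3+C$ for contracting epochs. So there is $C_1\geq V_m(U)$, depending only on $m$ and the losses, such that
$$V_m(\xi_{j-1})\le\begin{cases}\max(V_m(\xi_j)/2,\,C_1)&\text{for a contracting epoch,}\\ C_1V_m(\xi_j)&\text{for any epoch.}\end{cases}$$

Follow $\log^+(V_m(\xi_{kT})/C_1)$ as $k$ decreases from $n$. It starts at zero. A bad block increases it by at most $T\log C_1$. Any other block either resets it to zero or decreases it by at least $T\log2$. It is therefore positive for at most $C\eta n$ values of $k$. We have found a compact set $\Omega\subset G$ such that
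$$\xi_{kT}\in\Omega\quad\text{for all }k\in\mathcal K,\tag{9}$$
for some $\mathcal K\subset\{1,\dots,n\}$ with $n-|\mathcal K|\le C\eta n$. Here $\Omega$ and $C$ do not depend on $\eta$ or $A$.

**Step 3: one block.** Let $\bar a=a_T\cdots a_1$. We claim that, if $A\ge K_m+1$, then for all starting points in $\mathsf K'$ and all $g\in G$,
$$\mathbb E\big[\Delta(\bar a)^{-1}1\{\bar a\in\Omega^{-1}g\}\big]\le C\gamma^{-K_m}\le e^T.\tag{10}$$

Take $B$ large in terms of $A$ and $m$, and let $\tau$ be given by Lemma 4. Condition on the last $T-\tau$ epochs, and let $b(x)\in G$ be the recentered jet of their composition at $x$. If $j_yF_\tau=x+a$, then $\bar a=b(x)a$, and $a$ lies in a compact set $\mathcal A\subset G$. Let
$$S=\{x+a:\ x\in\mathsf K',\ a\in\mathcal A,\ b(x)a\in\Omega^{-1}g\}.$$

The coefficients of $b(x)$, of its inverse and of its derivative in $x$ are at most $e^{CT}$. By the choice of $B$, every $x+a\in S^{[\gamma^B]}$ thus satisfies $b(x)a\in\Omega_1g$, for a compact set $\Omega_1$ independent of $g$. For fixed $x$, these $a$ lie in a fixed compact subset of $G$, so their Lebesgue measure is at most
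$$C|b(x)^{-1}\Omega_1g|_G=C|\Omega_1|_G\,\Delta(g).$$
Lemma 4 gives $\mathbb P(\bar a\in\Omega^{-1}g)\le C\gamma^{-K_m}\Delta(g)$. On this event $\Delta(\bar a)\ge c\Delta(g)$, which proves (10).

**Step 4: multiplying the blocks.** Fix a type and a set $\mathcal K$, and now define $\xi_j$ by (8) for all realizations. Let $\bar a_k$ and $\bar b_k$ be the products of the $a_j$ and of the $\tilde a_j$ over block $k$.

Given the chain, we change variables from $U$ to $\xi_0=\zeta$, that is, $U=\tilde h_0\zeta h_0^{-1}$. The Jacobian for Haar measure is $\prod_k\Delta(\bar a_k)^{-1}$. Moreover $\xi_{kT}$ becomes $\zeta_k$, where
$$\zeta_0=\zeta,\qquad \zeta_k=\bar b_k\zeta_{k-1}\bar a_k^{-1}.$$
The density of $U$ is at most $C\delta^{-D_l}$. So the law of $\xi_0$, restricted to the event (9), has Haar density at $\zeta$ at most
$$C\delta^{-D_l}\,\mathbb E\Big[\prod_{k=1}^n\Delta(\bar a_k)^{-1}\prod_{k\in\mathcal K}1\{\bar a_k\in\Omega^{-1}\bar b_k\zeta_{k-1}\}\Big].$$

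The element $\bar b_k$ is deterministic, and $\zeta_{k-1}$ depends only on the first $k-1$ blocks. We can therefore condition successively. We use (10) for $k\in\mathcal K$, and $\Delta(\bar a_k)^{-1}\le e^{CT}$ otherwise. The expectation is at most $e^{t+C\eta t}\le e^{2t}$ for small $\eta$.

By left invariance, the same bound holds for $Uh_0=\tilde h_0\xi_0$. We sum over the types and over the at most $2^n$ sets $\mathcal K$. Passing to Lebesgue measure costs a factor $Ce^{\Lambda Dt}$. With (7), we obtain for every $z\in\mathcal J_m$
$$\mathbb P(\mathcal G,\ |j_yF_t-z|\le\delta)\le C\,\delta^{D_m-d-D_l}\,e^{(\Lambda D_m+C_*+3)t}.$$
If $s\ge2(\Lambda+C_*+3)/\varepsilon$ and $m$ is so large that $d+D_l\le\varepsilon D_m/2$, this is at most $C\delta^{(1-\varepsilon)D_m}$. Covering $S$ by balls concludes the proof. ∎

### 5.4 Proof of Proposition 8

**Step 1: parameters.** Set $\beta=1/(288\,d(d+1))$ and $\varepsilon=(\beta/3)^d/(200d)$. Let $q=\lfloor\beta m/3\rfloor$, and let $k$ be the dimension of the space of scalar polynomials of degree at most $q$. Then $k/D_m\to(\beta/3)^d/d$ as $m\to\infty$. So we may choose the parameters of Proposition 7 with
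$$s\ge16\Lambda,\qquad q\ge1,\qquad\varepsilon D_m\le k/144,\qquad2\Lambda\eta<s/m,$$
and with $C_p\eta\le\mu$ in (4) for $p\le m+1$.

Let $t$ be the least positive multiple of $T$ such that $\delta=e^{-st}\le r^2$. If $r>e^{-sT}$, the claim is trivial because of the factor $\gamma^{-C}$. So assume $r\le e^{-sT}$, which gives $r^3\le\delta\le r^2$.

Put $F=F_t$, $\ell=\delta^{1/m}$ and $b=r^{2/3}\le\ell$. On $\mathcal G=\mathcal G_t^\eta(y)$, the derivatives of $F$ up to order $m+1$ are bounded on $\mathbb B(y,2\ell)$.

**Step 2: local averages.** Let $w=1_{\mathsf K}\operatorname{sign}(Q^tg)$. With $u$ uniform on $\mathbb B(0,b)$, define
$$I(x)=\mathbb E_u[w(x+u)g(F(x+u))],\qquad I_x(v,M)=\mathbb E_u[w(x+u)g(v+Mu)].$$
Then $\int_{\mathsf K}|Q^tg|=\int\mathbb E\,I(x)\,dx$.

Suppose for a moment that $(v,M)\in\mathbb R^d\times\mathbb R^{d\times d}$ is standard Gaussian. Given $v+Mu'$, the vector $v+Mu$ is Gaussian with covariance $\sigma^2I$, where $\sigma^2\ge|u-u'|^2/2$. Since $g$ is an $r$-oscillation,
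$$\mathbb E\,I_x(v,M)^2\le\mathbb E_{u,u'}\min\big(1,\sqrt2\,r/|u-u'|\big)\le C(r/b)^{1/2}=Cr^{1/6}.$$
Within any fixed bounded set, $S_x=\{|I_x|>r^{1/24}\}$ therefore has volume at most $Cr^{1/12}$.

For $x\in\mathbb B(y,\ell)$ and $z\in\mathcal J_m$, let $\mathsf E_xz=(z(x-y),Dz(x-y))$. On $\mathcal G$, Taylor's formula gives
$$|I(x)-I_x(\mathsf E_xz)|\le C(b^2+\ell^m+\delta)/r\le Cr^{1/3}\quad\text{whenever }|z-j_yF|\le\delta.\tag{11}$$

**Step 3: interpolation.** Let $x_i=y+\ell\zeta_i$ for $i\le k$, with the $\zeta_i$ independent and uniform in the unit ball. Let $\mathcal V(\zeta)$ be the determinant of the evaluation of polynomials of degree at most $q$ at these $k$ points. It is a fixed nonzero polynomial, so $\mathbb P(|\mathcal V|<r^\beta)\le Cr^c$.

Fix points with $|\mathcal V|\ge r^\beta$. Their Lagrange polynomials $L_i$ have coefficients at most $Cr^{-\beta}$. The product of $L_i^2$ with an affine map can be given any $1$-jet at $\zeta_i$, and its $1$-jets at the other points vanish. Its degree is at most $2q+1\le\beta m$. After rescaling, the linear map $(\mathsf E_{x_i})_{i\le k}:\mathcal J_m\to\mathbb R^{kd(d+1)}$ thus has a right inverse of norm at most
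$$Cr^{-3\beta}\ell^{-\beta m}\le Cr^{-6\beta}.$$

Let $S$ be the set of values of $j_yF$ on the event $\mathcal G\cap\{|I(x_i)|>2r^{1/24}\text{ for all }i\}$. It is bounded. By (11), every $z\in S^{[\delta]}$ satisfies $\mathsf E_{x_i}z\in S_{x_i}$ for all $i$. Hence
$$\operatorname{vol}(S^{[\delta]})\le Cr^{-6\beta kd(d+1)}r^{k/12}=Cr^{k/16}.$$
Since $\delta^{-\varepsilon D_m}\le r^{-k/48}$, Proposition 7 bounds the probability of this event by $Cr^{k/24}$.

**Step 4: conclusion.** Let $\Theta$ be the proportion of $x\in\mathbb B(y,\ell)$ such that $|I(x)|>2r^{1/24}$. Averaging over the points $x_i$ gives $\mathbb E[\Theta^k1_{\mathcal G}]\le Cr^c$, and so $\mathbb E[\Theta1_{\mathcal G}]\le Cr^{c/k}$.

With (3), the average of $\mathbb E|I(x)|$ over $\mathbb B(y,\ell)$ is at most $\gamma^{-C}r^{c_1}$, for some $c_1>0$ independent of $\gamma$. The function $I$ vanishes outside $\mathsf K^{[b]}$, so integrating over $y\in\mathsf K'$ concludes the proof. ∎

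### 5.5 End of the proof of Theorem 1

Fix $r=\gamma^{C'}\le\gamma$, with $C'$ so large that the terms $\gamma^{-C}r^c$ in Theorems 1(a) and 9 are at most $\gamma$.

Suppose that for each local minimizer $\theta^*$ we have a law $\omega_{\theta^*}$ on $\mathbb B(\theta^*,\rho)$ such that $\|\omega_{\theta^*}R_\gamma-\omega_{\theta^*}\|_1\le\epsilon$. Run the chain from any law $\nu$ on $\mathsf K$ until the time given by Lemma 6(b). If it is then in $\mathbb B(\theta^*,\rho)$, start a second chain from $\omega_{\theta^*}$, using the same indices. By Lemma 6(a), with overwhelming probability the two chains are within $\gamma r$ of each other after $C\log(1/\gamma)$ further epochs.

Hence there are $n_1\le C\gamma^{-1}\log(1/\gamma)$, independent of $\nu$, and a mixture $\omega$ of the $\omega_{\theta^*}$ such that
$$\|(\nu R_\gamma^n-\omega)*\mathcal N_r\|_1\le C(\gamma+\epsilon n_1),\qquad n\in\{n_1,n_1+1\}.\tag{12}$$

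*Proof of (b).* Let $\omega_{\theta^*}$ be the average of the first $\lceil\gamma^{-2}\rceil$ laws of the chain started at $\theta^*$, conditioned on $\mathbb B(\theta^*,\rho)$. By Lemma 6(a) and the law of large numbers, the conditioning removes an exponentially small mass. So $\epsilon\le3\gamma^2$.

Theorem 9(b) and approximation in $L^1$ give, for every probability density $\nu$ on $\mathsf K$ and every $r'\in(0,1]$,
$$\limsup_n\|\nu R^n_\gamma-(\nu R_\gamma^n)*\mathcal N_{r'}\|_1\le\gamma^{-C}(r')^c.$$
This has two consequences. First, the sequence $(\nu R_\gamma^n)_n$ is relatively compact in $L^1$, since each of its Gaussian smoothings is. Second, (12) applied to the laws $\nu R_\gamma^n$ gives $\lim_n\|\nu R_\gamma^{n+1}-\nu R_\gamma^n\|_1\le1$.

We use the zero-two law [13, Theorem 1.1]: if $P$ is a positive contraction of $L^1$, then
$$\sup_{\|h\|_1\le1}\lim_n\|P^{n+1}h-P^nh\|_1\in\{0,2\}.$$
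The limit above is therefore zero, and every limit point of $\nu R^n_\gamma$ is invariant. The distance from $\nu R_\gamma^n$ to an invariant law is nonincreasing, so the whole sequence converges.

If $f$ is strongly convex, the synchronous coupling of [6] gives $W_2(\nu R^n_\gamma,\pi_\gamma)\le Ce^{-c\gamma n}$ for small $\gamma$. Thus $\|(\nu R_\gamma^n-\pi_\gamma)*\mathcal N_{r'}\|_1\le Ce^{-c\gamma n}/r'$. We take $r'=e^{-c\gamma n/2}$ and apply Theorems 1(a) and 9(b).

*Proof of (c).* In the variable $x=(\theta-\theta^*)/\sqrt\gamma$, the map $\varphi_i^{-1}$ reads
$$x\mapsto x+\sqrt\gamma X_i(\theta^*)+\gamma f_i''(\theta^*)x+O\big(\gamma^{3/2}(1+|x|^2)\big).$$
It moves points by $O(\sqrt\gamma)$, and its Jacobian is $1+\gamma\operatorname{tr}f_i''(\theta^*)+O(\gamma^{3/2}(1+|x|))$. So one step changes the density $p$ of $N(0,S(\theta^*))$ by
$$\gamma\Big(\operatorname{div}\big(p\,f''(\theta^*)x\big)+\tfrac12\operatorname{tr}\big(\mathcal C(\theta^*)p''\big)\Big)+O(\gamma^{3/2})\quad\text{in }L^1.$$
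The main term vanishes by (2). We can thus take for $\omega_{\theta^*}$ the law $N(\theta^*,\gamma S(\theta^*))$ conditioned on $\mathbb B(\theta^*,\rho)$, with $\epsilon=C\gamma^{3/2}$. Apply (12) to $\nu=\pi$. The claim follows from $\|\pi-\pi*\mathcal N_r\|_1\le\gamma$ and $\|\omega-\omega*\mathcal N_r\|_1\le C\sqrt\gamma$. ∎

### 5.6 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Necessity is clear. Conversely, if $\dim\mathfrak g\ge4$, some nonzero element of $\mathfrak g$ vanishes at $\theta^*$ to order at least $3$. This order is finite by analyticity. Taking the bracket with a field that does not vanish at $\theta^*$ lowers a positive order by exactly one. So the orders $3,2,1,0$ all occur, which is A3. ∎

*Proof of Corollary 3.* A1 and A2 are immediate. Write
$$X_j=\lambda\theta-V_j,\qquad V_j=\sigma(\langle x_j,\theta\rangle)x_j,\qquad\sigma(u)=(1+e^u)^{-1}.$$
Say that a Lie algebra of fields is *full* at a point if it spans the $3$-jets there.

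**Step 1: one complex point suffices.** Since $S(\theta^*)$ is invertible, the vectors $f''(\theta^*)^nX_j(\theta^*)$ span $\mathbb R^d$. They lie in the span of the $x_j$, so the $x_j$ span $\mathbb R^d$ too. Also $N\geq2$, and no $x_j$ is zero by the partition assumption.

Up to sign, these vectors are the values at $\theta^*$ of brackets of $X_j$ with $n$ copies of $f'$. By Chow's theorem, the flows of the $X_j$, in both time directions, connect $\theta^*$ to every nearby point.

Fullness is preserved along these flows. Indeed, the pull-back of $Y\in\mathfrak g$ by such a flow is analytic in time, and all its time derivatives at zero belong to $\mathfrak g$. Finally, fullness is the nonvanishing of one of a family of determinants that are meromorphic on $\mathbb C^d$. So it suffices to prove it at one complex point away from the poles.

**Step 2: removing the regularizer.** Fix a real vector $v$ such that all $\alpha_j=\langle x_j,v\rangle$ are nonzero. By Dirichlet's theorem, there are $t_n\to\infty$ with $t_n\alpha_j\to0$ modulo $2\pi$ for all $j$. Locally uniformly on a complex neighborhood of $\mathbb R^d$,
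$$(X_l-X_j)(\cdot+\mathrm it_nv)\to V_j-V_l,\qquad(\mathrm i\lambda t_n)^{-1}X_1(\cdot+\mathrm it_nv)\to v.$$
It is therefore enough to show that the algebra $\mathfrak h$ generated by the constant field $v$ and the differences $V_j-V_l$ is full at one real point.

**Step 3: the case $d=1$.** If $|x_j|\neq|x_l|$ for some $j,l$, then $V_j-V_l$ has a pole, so its derivatives are linearly independent. Thus $\mathfrak h$ has infinite dimension and contains the constants. It is full by the argument of Corollary 2.

Otherwise all $x_j$ equal $\pm x_1$, and both signs occur because $S(\theta^*)\ne0$. Then some $X_j-X_l$ is a nonzero constant. So $\mathfrak g$ itself contains all derivatives of $X_1$, and Corollary 2 applies.

**Step 4: the case $d\ge2$.** Choose a real $\theta$ such that $\langle x_j,\theta\rangle/\alpha_j\ne\langle x_l,\theta\rangle/\alpha_l$ whenever $x_j$ and $x_l$ are not parallel. Use coordinates $z$ centered at $\theta$. Let $\bar{\mathfrak h}$ be the Lie algebra of formal fields each of whose jets is the jet of an element of $\mathfrak h$.

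Fix $j$, and choose $x_l$ not parallel to $x_j$. Let $\mathcal L$ be a linear form on jets of some finite order that vanishes on $\mathfrak h$. It annihilates all derivatives of $V_j-V_l$ in the direction $v$. Hence
$$\mathcal LV_j(\cdot+tv)=\mathcal LV_l(\cdot+tv)$$
as meromorphic functions of $t$. The left side is the finite sum
$$\sum_pc_p\,\sigma^{(p)}(\langle x_j,\theta\rangle+t\alpha_j),\qquad c_p=\mathcal L\big(\langle x_j,z\rangle^px_j\big)/p!.$$
Unless all $c_p$ vanish, it has poles on the line $\operatorname{Re}t=-\langle x_j,\theta\rangle/\alpha_j$, where the right side has none. So $\langle x_j,z\rangle^px_j\in\bar{\mathfrak h}$ for all $j$ and $p$.

Taking $p=0$ gives all constant fields. Taking $p=1$ gives the matrices $P_j=x_jx_j^\top$. If $\langle x_j,x_l\rangle\ne0$, then $x_jx_l^\top$ is a combination of $P_j$, $[P_j,P_l]$ and $[P_j,[P_j,P_l]]$. If $\langle x_j,x_k\rangle=0$, the commutator of $x_jx_l^\top$ and $P_k$ is $\langle x_l,x_k\rangle x_jx_k^\top$. The graph of non-orthogonal pairs is connected, so we obtain every $x_jx_k^\top$, and hence all linear fields.

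The homogeneous fields of degree $p$ in $\bar{\mathfrak h}$ therefore form a space invariant under linear changes of variables with positive determinant. It contains $\langle x_1,z\rangle^px_1$, and hence $\langle a,z\rangle^pb$ for an open set of pairs $(a,b)$. These span all homogeneous fields of degree $p$, so $\mathfrak h$ is full at $\theta$. ∎

## References

[1] B. Bárány, K. Simon, B. Solomyak and A. Śpiewak. Typical absolute continuity for classes of dynamically defined measures. arXiv:2107.03692.

[2] J. Bourgain. Finitely supported measures on $SL_2(\mathbb R)$ which are absolutely continuous at infinity. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2050, 2012.

[3] J. Bourgain and A. Gamburd. On the spectral gap for finitely-generated subgroups of $SU(2)$. *Invent. Math.* 171, 2008.

[4] A. Brown, H. Lee, D. Obata and Y. Ruan. Absolute continuity of stationary measures. arXiv:2409.18252.

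[5] A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli and L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. *NeurIPS*, 2021.

[6] A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020. arXiv:1707.06386.

[7] P. Erdős. On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* 61, 1939.

[8] L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.

[9] S. Kittle and C. Kogler. On absolute continuity of inhomogeneous and contracting on average self-similar measures. arXiv:2409.18936.

[10] E. Lindenstrauss and P. Varjú. Random walks in the group of Euclidean isometries and self-similar measures. *Duke Math. J.* 165, 2016.

[11] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

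[12] OpenAI. Arithmetic classification and non-Pisot singularity for Bernoulli convolutions. Preprint, github.com/openai/math, 2026.

[13] D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.* 41, 1970.

[14] G. Ch. Pflug. Stochastic minimization with constant step-size: asymptotic laws. *SIAM J. Control Optim.* 24, 1986.

[15] D. Shirokoff and P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.

[16] P. Shmerkin. On the exceptional set for absolute continuity of Bernoulli convolutions. *Geom. Funct. Anal.* 24, 2014.

[17] B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142, 1995.

[18] P. Varjú. Absolute continuity of Bernoulli convolutions for algebraic parameters. *J. Amer. Math. Soc.* 32, 2019.

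[19] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang and S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.

[20] L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu. An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias. *NeurIPS*, 2021.
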